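\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ot}{\otimes}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\BC}{\mathcal{B}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\NC}{\mathcal{N}}
\newcommand{\QC}{\mathcal{Q}}
\newcommand{\Eq}{\mathsf{H}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Up}{\Upsilon}
\newcommand{\off}{^{\mathrm{off}}}

\title{Almost every large platypus channel has a\\ single-letter quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
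A platypus channel is made by joining a useless channel to a degradable one. Leditzky, Leung, Siddhu, Smith and Smolin showed that its quantum capacity equals its one-use coherent information if their spin alignment conjecture is true. We prove this equality, without the conjecture, for all but a fraction $d^{-1/2+o(1)}$ of the platypus channels of dimension $d$. The hypothesis is an explicit spectral condition: the largest channel coefficient must be small, and only a limited number of the others may be very close to it. The condition can be met only in very high dimension, and it excludes the uniform channel $\MC_d$. For $\MC_d$ we show that capacity and coherent information agree up to a relative error $d^{-1/2+o(1)}$. Its capacity is therefore asymptotic to $(\log d)/d$, whereas the transposition bound is of order $d^{-1/2}$. Both results follow from one entropy inequality, valid for any number of sites and arbitrary entangled states. This inequality also proves spin alignment in every local dimension when the sites are selected independently with large enough probability. The general conjecture remains open.
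\end{abstract}

\section{Introduction}

The quantum capacity of a noisy channel is the number of qubits per use that it can carry reliably. It is obtained by maximizing the coherent information over inputs to arbitrarily many uses \cite{Lloyd,Shor,Devetak}. Entangled inputs can beat product inputs in this maximization \cite{DSS}, so an exact value requires a reason why they do not. Degradability is the standard reason \cite{DS}. More recent ones are informational degradability \cite{SW} and low noise \cite{LowNoise}. Each expresses, in its own way, that the receiver is better informed than the environment.

The platypus channels of Leditzky et al.~\cite{Platypus}, whose smallest members go back to \cite{WD,Siddhu}, call for a different explanation. A platypus channel of dimension $d$ hands a $(d-1)$-dimensional input subspace intact to its environment. Its coherent information is superadditive with many simple partners \cite{Generic,WZM}. Nevertheless, entangling copies of the channel with each other seems to gain nothing. In \cite{Platypus} this additivity was derived from the \emph{spin alignment conjecture}. In that conjecture a random subset of sites is selected and prepared in any joint state we like, while each remaining site is left in a fixed background state. The claim is that the entropy of the mixture is least when all selected sites are put in a top eigenvector of the background. A variant of the conjecture has since been applied to entanglement distillation \cite{ASW}.

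Alhejji and Knill \cite{AK} proved alignment for classical states and for R\'enyi entropies of integer order at least two. They proposed a majorization form of the conjecture, which holds on two sites \cite{Alhejji} and fails on three \cite{SC}. Mitra \cite{Mitra} proved the entropy form on three sites, and whenever each site lies in at most three proper subsets of positive weight. Tripodo \cite{Tripodo} treats additivity for platypus channels with small environments and obtains alignment for independently selected \emph{qubits}; we know this work only through the account in \cite{Mitra}. To find the capacity of a larger platypus channel one must handle, all at once, arbitrarily many sites of higher dimension and arbitrarily correlated selections. That is the setting of this paper.

\subsection{Main results}

A platypus channel $\OC$ is specified by its background state $\Up$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We attach to $\Up$ an integer $D(\Up)$, its \emph{width}, which satisfies
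\begin{align}
D(\Up)\le k+\frac{\lambda_1}{\lambda_1-\lambda_{k+1}}\qquad\text{whenever }\lambda_{k+1}<\lambda_1 .
\label{eq:widthbound}
\end{align}
Our main result, Theorem~\ref{thm:exact}, is that $\QC(\OC)=\QC^{(1)}(\OC)$ provided that
\begin{align}
\lambda_1\le\tfrac18\qquad\text{and}\qquad 25\,D(\Up)^2\,\lambda_1\ln^7(1/\lambda_1)\le1 .
\label{eq:cond}
\end{align}
The capacity is also additive over tensor products of different channels that satisfy \eqref{eq:cond}. A uniformly random platypus channel of dimension $d$ satisfies \eqref{eq:cond} with probability at least $1-d^{-1/2+o(1)}$ (Corollary~\ref{cor:generic}). We have not optimized constants, and \eqref{eq:cond} forces $d>10^{11}$.

With no assumption on the width, we show that capacity and coherent information differ by a relative error of at most $15\lambda_1^{1/2}\ln^{7/2}(1/\lambda_1)$ once $\lambda_1\le e^{-30}$ (Theorem~\ref{thm:approx}). This covers the uniform channels $\MC_d$ for large $d$. We also prove the spin alignment conjecture, for any number of sites and any backgrounds, when the sites are selected independently with probabilities above an explicit threshold (Theorem~\ref{thm:align}).

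The proof has two stages. First, a random filter compresses each site to dimension $D(\Up)$ together with a classical flag. The top eigenvalue of the background is unchanged, and the quantity to be bounded does not decrease on average. Second, we condition on all the flags and remove the sites one at a time. Removing a site perturbs the distribution of the selected subset, which causes an error. Conditioning on the flags lets us carry a relative entropy remainder through the induction that is large enough to pay for this error.

\subsection{Structure of the paper}

Section~\ref{sec:prelim} rewrites the coherent information as a conditional entropy. Section~\ref{sec:filter} proves the inequality for random filters on which both stages rest. The two stages occupy Sections~\ref{sec:compress} and~\ref{sec:remove}. We deduce the results on capacity in Section~\ref{sec:cap} and those on spin alignment in Section~\ref{sec:align}, and conclude in Section~\ref{sec:end}.

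\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are finite-dimensional. We write $[\psi]=\ket\psi\bra\psi$, also when $\psi$ is not normalized. For any operator $X\ge0$ we put $S(X)=-\Tr X\ln X$. Entropies are in nats and capacities in bits, and $\log$ is the binary logarithm.

\subsection{The platypus channels}

For a channel $\BC$ with complement $\BC^c$, the coherent information and the quantum capacity are
\begin{align}
\QC^{(1)}(\BC)=\frac1{\ln2}\max_\rho\big[S(\BC(\rho))-S(\BC^c(\rho))\big],\qquad
\QC(\BC)=\sup_{n}\frac1n\QC^{(1)}(\BC^{\ot n}).
\end{align}
Given a unit vector $\mu\in\mathbb C^{d-1}$, the platypus channel $\OC$ of \cite{Platypus} has the isometry
\begin{align}
\ket0\mapsto\sum_{j=0}^{d-2}\mu_j\ket j\ot\ket j,\qquad
\ket i\mapsto\ket{d-1}\ot\ket{i-1}\quad(1\le i\le d-1),
\end{align}
where the first factor goes to the receiver and the second to the environment. Its \emph{background} is $\Up=\sum_j|\mu_j|^2[j]$. The qutrit channels $\NC_s$ are the case $d=3$, and $\MC_d$ is the case $\Up=I/(d-1)$.

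For a state $\Up$, let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, continued by zeros. For $\lambda\ge\lambda_1$, its \emph{width at level $\lambda$} is
\begin{align}
D_\lambda(\Up)=\min\Big\{k+r:\ k\ge0,\ r\ge1\text{ integers},\ \Big(1+\frac1r\Big)\lambda_{k+1}\le\lambda\Big\}.
\label{eq:width}
\end{align}
We set $D(\Up)=D_{\lambda_1}(\Up)$. The choice $r=\lfloor\lambda_1/(\lambda_1-\lambda_{k+1})\rfloor$ gives \eqref{eq:widthbound}.

\subsection{Equivocation}

The \emph{equivocation} of a finite family of positive semidefinite operators on one space is
\begin{align}
\Eq(\{X_j\})=\sum_jS(X_j)-S\Big(\sum_jX_j\Big).
\end{align}
When the traces sum to one, this is the entropy of the label $j$ conditioned on the quantum system. It is homogeneous of degree one, and it adds over the blocks of a common block decomposition. We write $\Eq(Y,\{B_j\})$ for the family consisting of $Y$ and the $B_j$. If $\Up$ is a state and $A=\sum_iA_i$, then the definition gives
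\begin{align}
\Eq(\{\Up\ot A_i\},\{B_j\})=\Eq(\{A_i\})+\Eq(\Up\ot A,\{B_j\}).
\label{eq:group}
\end{align}
With $B=\sum_jB_j$, integrating the derivative of $\beta\mapsto S(Y+\beta B)$ gives
\begin{align}
\Eq(Y,\{B_j\})=\sum_j\Big[S(B_j)+\Tr B_j+\int_0^1\Tr B_j\ln(Y+\beta B)\,d\beta\Big].
\label{eq:integral}
\end{align}
The logarithm is operator monotone \cite{Bhatia}, so $\Eq(Y,\{B_j\})$ is nondecreasing in $Y$.

For two numbers $\alpha,b\ge0$ the equivocation is
\begin{align}
g(\alpha,b)=(\alpha+b)\ln(\alpha+b)-\alpha\ln\alpha-b\ln b=\int_0^1b\ln\Big(1+\frac{\alpha}{\beta b}\Big)d\beta .
\label{eq:g}
\end{align}
Put $c(\nu)=-\ln(1-e^{-\nu})$ for $\nu>0$. Gibbs' inequality for the distribution $(e^{-\nu},1-e^{-\nu})$ reads
\begin{align}
g(\alpha,b)\le\nu\alpha+c(\nu)\,b,\qquad\text{with equality at }\nu=\ln(1+b/\alpha).
\label{eq:tangent}
\end{align}
It follows that
\begin{align}
q(\lambda):=\max_{0\le u\le1}g\big(\lambda(1-u),u\big)=\lambda\nu,\qquad
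\text{where $\nu$ is the unique solution of }\lambda\nu=c(\nu).
\label{eq:q}
\end{align}

\subsection{Configurations and coherent information}

Consider $n$ sites with background states $\Up_1,\dots,\Up_n$. A \emph{configuration} $\psi$ assigns to each $M\subseteq\{1,\dots,n\}$ a vector $\psi_M$ on the sites in $M$, where $\psi_\emptyset$ is a scalar. Its weights are $x_M=\|\psi_M\|^2$, and it is \emph{normalized} if they sum to one. We define
\begin{align}
X_M=[\psi_M]\ot\bigotimes_{i\notin M}\Up_i,\qquad\Eq(\psi)=\Eq(\{X_M\}).
\end{align}
The configuration is \emph{aligned} if $\psi_M=\sqrt{x_M}\bigotimes_{i\in M}\ket{e_i}$, with $\ket{e_i}$ a fixed top eigenvector of $\Up_i$.

Each $S(X_M)$ depends on $\psi_M$ only through $x_M$. By concavity, replacing the $[\psi_M]$ with mixed states of the same traces cannot lower the minimum of $S(\sum_MX_M)$. The spin alignment conjecture is therefore the statement that, at fixed weights, the aligned configuration maximizes $\Eq(\psi)$.

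The next proposition restates results of \cite[Secs.~4 and 5]{Platypus}.

\begin{proposition}\label{prop:ci}
For platypus channels $\OC_i$ with backgrounds $\Up_i$,
\begin{align}
\QC^{(1)}(\OC_1\ot\cdots\ot\OC_n)=\frac1{\ln2}\max_\psi\Eq(\psi),
\end{align}
where the maximum is over normalized configurations. For one channel, $\QC^{(1)}(\OC)=q(\lambda_1)/\ln2$.
\end{proposition}

\begin{proof}
Dephase each input between $\ket0$ and its orthogonal complement. This leaves the state of the environment unchanged. It pinches the state of the receiver, whose entropy therefore does not decrease. So we may take the input to be $\sum_Mx_M\,\omega_M\ot[0]^{\ot M^c}$, with each state $\omega_M$ supported on the complements of $\ket0$. The receiver's entropy is then $\sum_MS(x_M\bigotimes_{i\notin M}\Up_i)$, which does not depend on the $\omega_M$. After relabelling a basis, the environment holds $\sum_Mx_M\,\omega_M\ot\bigotimes_{i\notin M}\Up_i$. By concavity the $\omega_M$ may be taken pure, and the entropy difference is then $\Eq(\psi)$.

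For $n=1$ and $u=x_{\{1\}}$, monotonicity gives
\[
\Eq(\psi)\le\Eq\big((1-u)\lambda_1I,[\psi_{\{1\}}]\big)=g\big(\lambda_1(1-u),u\big),
\]
with equality for the aligned configuration.
\end{proof}

\section{Filtering one site}\label{sec:filter}

Let $\HC$ be the space of one site and $\HC'$ that of all the others. A \emph{filter} is a random linear map $Z\colon\HC\to\mathcal K$, taking finitely many values, with $\Ex Z^\dagger Z=I$. We suppress identities on $\HC'$ and write $X_Z=ZXZ^\dagger$. A nonzero $X\ge0$ on $\HC\ot\HC'$ is reweighted by the factor
\begin{align}
\xi=\frac{\Tr X_Z}{\Tr X},\qquad\Ex\,\xi=1 .
\end{align}

Mitra \cite{Mitra}, building on a determinant argument from \cite{SWTF}, aligns a site by a common rank-one map that has $\xi=1$ for every subset containing the site. Such a map need not exist when there are four or more of these subsets. We allow the weights to change, and compensate by rescaling the background.

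Given $\Up\ge0$ on $\HC$, call a function $\eta\ge0$ of $Z$ \emph{admissible} for $X$ if $\eta>0$ wherever $\xi>0$, and
\begin{align}
\Up^{1/2}\;\Ex\Big[\frac\xi\eta\,Z^\dagger Z\Big]\,\Up^{1/2}\le I .
\label{eq:adm}
\end{align}
Here and in the next proof, outcomes with $\xi=0$ are left out of all expectations.

\subsection{A comparison of logarithms}

\begin{lemma}\label{lem:log}
Let $\eta$ be admissible for $X$. Let $A\ge0$ act on $\HC'$, and let $B\ge0$ act on $\HC\ot\HC'$ with support containing that of $X$. Then
\begin{align}
\Tr X\ln(\Up\ot A+B)\le\Ex\Tr X_Z\ln(\eta I\ot A+B_Z)-(\Tr X)\,\Ex\,\xi\ln\xi .
\label{eq:log}
\end{align}
\end{lemma}

\begin{proof}
We transport test vectors, in the manner of variational proofs of data processing \cite{Kosaki}. Put $C=\Up\ot A+B$ and $T_Z=(\eta I\ot A+B_Z)/\xi$. Fix $t>0$ and $v\in\HC\ot\HC'$, and set
\[
y_Z=(t+T_Z)^{-1}Zv,\qquad y=\Ex Z^\dagger y_Z .
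\]
For every unit vector $\varphi$, the Cauchy--Schwarz inequality gives
\begin{align*}
|\langle\varphi|y\rangle|^2&\le\Ex\|Z\varphi\|^2\cdot\Ex\|y_Z\|^2,\\
|\bra\varphi\Up^{1/2}\ot A^{1/2}\ket y|^2&\le\Ex\Big[\frac\xi\eta\|Z\Up^{1/2}\varphi\|^2\Big]\cdot\Ex\Big[\frac\eta\xi\bra{y_Z}I\ot A\ket{y_Z}\Big],\\
\|B^{1/2}y\|^2&\le\Ex\,\xi\cdot\Ex\Big[\frac1\xi\bra{y_Z}B_Z\ket{y_Z}\Big].
\end{align*}
In each line the first factor on the right is at most one; in the second line this is \eqref{eq:adm}. Maximizing the first two lines over $\varphi$ and adding, we get $\bra y t+C\ket y\le\Ex\bra{y_Z}t+T_Z\ket{y_Z}$. Hence
\begin{align*}
\bra v(t+C)^{-1}\ket v&\ge2\operatorname{Re}\langle v|y\rangle-\bra yt+C\ket y\\
&\ge\Ex\big[2\operatorname{Re}\langle Zv|y_Z\rangle-\bra{y_Z}t+T_Z\ket{y_Z}\big]
=\Ex\bra{Zv}(t+T_Z)^{-1}\ket{Zv}.
\end{align*}
Summing over a decomposition of $X$ into rank-one terms gives
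\[
\Tr X(t+C)^{-1}\ge\Ex\Tr X_Z(t+T_Z)^{-1}.
\]
Now integrate, using $-\ln s=\int_0^\infty[(t+s)^{-1}-(t+1)^{-1}]\,dt$ and $\Ex\Tr X_Z=\Tr X$. The integrals converge by the support assumption. The result is $\Tr X\ln C\le\Ex\Tr X_Z\ln T_Z$, which is \eqref{eq:log}.
\end{proof}

Call $B_j$ a \emph{pure branch} if $B_j=[\psi_j]\ot R_j\ne0$, where $\psi_j$ is a vector on the filtered site and some other sites, and $R_j\ge0$ acts on the remaining sites. The nonzero operators $X_M$ with $M$ containing the filtered site are of this kind. For a pure branch, $B_{j,Z}$ has the same nonzero spectrum as $\xi_jB_j$, so
\[
\Ex S(B_{j,Z})=S(B_j)-(\Tr B_j)\,\Ex\,\xi_j\ln\xi_j .
\]
Apply Lemma~\ref{lem:log} to each term of \eqref{eq:integral}, with $X=B_j$ and with $\beta B$ in place of $B$. This gives the following.

\begin{corollary}\label{cor:filter}
Let $B_j$ be pure branches with sum $B$, and let $\eta_j$ be admissible for $B_j$. For every $A\ge0$ on $\HC'$,
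\begin{align}
\Eq(\Up\ot A,\{B_j\})\le\Ex\sum_j\Big[S(B_{j,Z})+\Tr B_{j,Z}+\int_0^1\Tr B_{j,Z}\ln(\eta_jI\ot A+\beta B_Z)\,d\beta\Big].
\label{eq:filter}
\end{align}
If every $\eta_j$ equals the same constant $\lambda$, the right side is $\Ex\,\Eq(\lambda I\ot A,\{B_{j,Z}\})$.
\end{corollary}

\subsection{Random phases}

Fix an orthonormal basis, and write $Y\off$ for $Y$ with its diagonal set to zero. Note that $Y\off\le Y$ when $Y\ge0$. A \emph{phase vector} $z$ has independent coordinates, each uniform on $\{1,i,-1,-i\}$.

\begin{lemma}\label{lem:phases}
Let $z$ be a phase vector, let $W$ be Hermitian with zero diagonal, and put $\zeta=\bra zW\ket z$. Then $\Ex[z]=I$, $\Ex\zeta=0$, $\Ex\zeta^2=\Tr W^2$, and
\begin{align}
\Ex\big(\zeta\,[z]\big)=W,\qquad
\Ex\big(\zeta^2\,[z]\big)=(\Tr W^2)I+2(W^2)\off\le3(\Tr W^2)I .
\end{align}
\end{lemma}

\begin{proof}
The diagonal entries of $[z]$ equal one. Regard a factor $\bar z_az_b$ with $a\ne b$ as an arrow from $a$ to $b$. A product of at most three such factors has mean one if every index has as many incoming as outgoing arrows, and mean zero otherwise. One arrow is never balanced. Two arrows are balanced exactly when they are opposite, and three exactly when they form a directed triangle. Expanding the expectations gives the identities. The inequality follows from $(W^2)\off\le W^2\le(\Tr W^2)I$.
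\end{proof}

\section{Compressing the sites}\label{sec:compress}

For a positive integer $D$ and $0<\lambda\le1/D$, a \emph{$(\lambda,D)$-site} has the space $\mathbb C^D\oplus\mathbb C\ket f$ and the background
\begin{align}
\lambda I_D\oplus(1-\lambda D)[f].
\end{align}
At such a site the vectors of a configuration are required to lie in $\mathbb C^D$. Thus the flag $f$ can occur only when the site is not selected.

\begin{proposition}\label{prop:compress}
Let a site have background $\Up$, and let $\lambda\ge\lambda_1$ and the integer $D$ satisfy $D_\lambda(\Up)\le D\le1/\lambda$. For every configuration $\psi$ there is a random configuration $\psi'$, in which this site is replaced by a $(\lambda,D)$-site, such that
\begin{align}
\Eq(\psi)\le\Ex\,\Eq(\psi')\qquad\text{and}\qquad\Ex\,x'_M=x_M\ \text{ for all }M .
\end{align}
The vectors $\psi'_M$ are obtained from the $\psi_M$ by acting on this site alone.
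\end{proposition}

\begin{proof}
Choose $k\le\dim\HC$ and $r$ as in \eqref{eq:width}, increasing $r$ so that $k+r=D$. Work in an eigenbasis of $\Up$, and let $P$ project onto the eigenvectors after the first $k$. Take independent phase vectors $z_1,\dots,z_r$ in the range of $P$, and define
\begin{align}
Z=I_k\oplus\frac1{\sqrt r}\sum_{l=1}^r\ket l\bra{z_l}\ \colon\ \HC\to\mathbb C^k\oplus\mathbb C^r .
\end{align}
Then $Z^\dagger Z=I+N$ with $N=\frac1r\sum_l([z_l]-P)$, so $Z$ is a filter. Put $\psi'_M=Z\psi_M$ if $M$ contains the site, and $\psi'_M=\psi_M$ otherwise. The weights are preserved on average.

A branch whose normalized marginal on the site is $\sigma$ has $\xi=1+\Tr\sigma N$. By Lemma~\ref{lem:phases} and independence,
\[
\Ex\,\xi Z^\dagger Z=I+\frac1r(P\sigma P)\off\le I+\frac1rP .
\]
Moreover $\Up^{1/2}(I+P/r)\Up^{1/2}\le\max\{\lambda_1,(1+1/r)\lambda_{k+1}\}I\le\lambda I$. So the constant $\lambda$ is admissible for every branch.

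Write $X_M=\Up\ot A_M$ for the sets that omit the site, and $X_M=B_M$ for those that contain it. By \eqref{eq:group} and Corollary~\ref{cor:filter},
\[
\Eq(\psi)\le\Eq(\{A_M\})+\Ex\,\Eq(\lambda I_D\ot A,\{B_{M,Z}\}).
\]
Adding the block $(1-\lambda D)[f]\ot A$ to $\lambda I_D\ot A$ does not change the last equivocation, because every $B_{M,Z}$ vanishes on that block. By \eqref{eq:group} again, the right side is $\Ex\,\Eq(\psi')$.
\end{proof}

\section{Removing the sites}\label{sec:remove}

\subsection{One site}

We now use a rank-one filter, with a different $\eta_j$ for each branch. As in King's work on the depolarizing channel \cite{King}, the filtering vectors are unbiased with respect to an eigenbasis of the average marginal. Put
\begin{align}
\varepsilon(\nu)=\nu^2e^{-\nu/2},
\end{align}
which is decreasing for $\nu\ge4$.

\begin{lemma}\label{lem:remove}
Let $B_j$ be pure branches with traces $b_j$, and let $b=\sum_jb_j$. There is a filter $Z\colon\HC\to\mathbb C$ such that $\sum_jb_j\xi_j=b$ for every outcome and, for all $A\ge0$ on $\HC'$ and all $\nu\ge8$,
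\begin{align}
\Eq(I\ot A,\{B_j\})\le\Ex\,\Eq(\{B_{j,Z}\})+\nu\Tr A+c(\nu)\,b+\varepsilon(\nu)\sum_jb_j\,\Ex\,\xi_j\ln\xi_j .
\label{eq:remove}
\end{align}
\end{lemma}

\begin{proof}
Let $\sigma_j$ be the normalized marginal of $B_j$ on $\HC$. Let $z$ be a phase vector in an eigenbasis of $\sum_jb_j\sigma_j$, and take $Z=\bra z$. Then $\xi_j=1+\bra z\sigma_j\off\ket z$, and $\sum_jb_j\xi_j=b$. The rest of the proof has three steps.

\emph{Step 1: sharing out the background.} Let $Y_j\ge0$ be nonzero operators on $\HC'$ with sum $Y$ and traces $p_j$. We claim that there are numbers $a_j\ge0$ with $\sum_ja_j\le\Tr A$ such that, for all $s\ge0$,
\begin{align}
\Tr Y_j\big[\ln(sA+Y)-\ln Y\big]\le p_j\ln(1+sa_j/p_j).
\label{eq:share}
\end{align}
Suppose first that $Y>0$. Let $\mathcal L(E)=\int_0^\infty(t+Y)^{-1}E(t+Y)^{-1}dt$ be the derivative of the logarithm at $Y$. This map is positive and self-adjoint, and $\mathcal L(Y)=I$. So the numbers $a_j=\Tr Y_j\mathcal L(A)$ are nonnegative and sum to $\Tr A$. By operator concavity the logarithm lies below its tangent at $\tau Y$, for any $\tau>0$:
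\[
\ln(sA+Y)\le\ln Y+\big(\ln\tau+\tau^{-1}-1\big)I+s\tau^{-1}\mathcal L(A).
\]
Take the trace against $Y_j$ and choose $\tau=1+sa_j/p_j$ to obtain \eqref{eq:share}. If $Y$ is singular, use $Y+\delta I$ in its place. The resulting $a_j$ sum to at most $\Tr A$, and we let $\delta\to0$ along a sequence on which they converge.

\emph{Step 2: reduction to a scalar estimate.} Let $\eta_j$ be admissible for $B_j$, with $\Up=I$. For each outcome, apply \eqref{eq:share} to the nonzero operators $Y_j=B_{j,Z}$, with $s=\eta_j/\beta$. Insert the result in \eqref{eq:filter}, and use \eqref{eq:g} and $\int_0^1\ln\beta\,d\beta=-1$. This gives
\[
\Eq(I\ot A,\{B_j\})\le\Ex\,\Eq(\{B_{j,Z}\})+\Ex\sum_jg(\eta_ja_j,\,b_j\xi_j),
\]
where $a_j$ depends on the outcome and terms with $\xi_j=0$ are omitted. By \eqref{eq:tangent} with $\nu/\eta_j$ in place of $\nu$,
\[
g(\eta_ja_j,b_j\xi_j)\le\nu a_j+c(\nu/\eta_j)\,b_j\xi_j .
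\]
Since $\sum_ja_j\le\Tr A$, it remains to find, for each branch separately, an admissible $\eta$ with
\begin{align}
\Ex\,\xi\,c(\nu/\eta)\le c(\nu)+\varepsilon(\nu)\,\Ex\,\xi\ln\xi .
\label{eq:scalar}
\end{align}

\emph{Step 3: the choice of $\eta$.} Let $v=\Ex(\xi-1)^2$. Lemma~\ref{lem:phases} with $W=\sigma\off$ gives
\begin{align}
\Ex\big(\xi\,[z]\big)\le2I,\qquad\Ex\big((\xi-1)^2[z]\big)\le3vI,\qquad\Ex\,\xi(\xi-1)^2\le3v .
\label{eq:moments}
\end{align}
The third bound is the trace of the second against $\sigma$. We use the standard inequality $\xi\ln\xi-\xi+1\ge3(\xi-1)^2/(2\xi+4)$ from the proof of Pinsker's inequality. For $v>0$, Cauchy--Schwarz then gives
\begin{align}
\Ex\,\xi\ln\xi\ge\frac{3v^2}{\Ex(\xi-1)^2(2\xi+4)}\ge\frac{3v}{10}.
\label{eq:pinsker}
\end{align}
The bound $\Ex\,\xi\ln\xi\ge3v/10$ also holds when $v=0$.

If $v>1/3$, take $\eta=2$, which is admissible by \eqref{eq:moments}. For $\nu\ge8$ we have $c(\nu/2)\le2e^{-\nu/2}\le\varepsilon(\nu)/10$. Together with \eqref{eq:pinsker} this proves \eqref{eq:scalar}.

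If $v\le1/3$, put $m=\min\{\xi,3/2\}$ and $\eta=(1+v)m$, so that $\eta\le2$. This is admissible by \eqref{eq:moments}, because
\[
(1+v)\frac\xi\eta=\max\Big\{1,\frac{2\xi}3\Big\}\le1+\frac{(\xi-1)^2}3 .
\]
From $m\le\xi$, from $\eta-1=(m-1)+vm$, and from $\xi(m-1)^2\le\frac32(\xi-1)^2$, we obtain
\begin{align}
\Ex\,\xi(\eta-1)\le(1+v)^2-1\le3v,\qquad
\Ex\,\xi(\eta-1)^2\le3v+\tfrac92v^2\le\tfrac92v .
\label{eq:etamoments}
\end{align}
Let $\gamma(\eta)=c(\nu/\eta)$ on $(0,2]$, and write $y=\nu/\eta\ge\nu/2\ge4$. Differentiating, and using that $y^4e^{-y}$ decreases for $y\ge4$, we find
\[
0\le\gamma'(1)=\frac\nu{e^\nu-1}\le\frac{\varepsilon(\nu)}{100},\qquad
\gamma''(\eta)\le\frac{y^4e^{-y}}{\nu^2(1-e^{-y})^2}\le\frac{\varepsilon(\nu)}{15}.
\]
Taylor's theorem at $\eta=1$ and \eqref{eq:etamoments} now give
\[
\Ex\,\xi\gamma(\eta)-c(\nu)\le\Big(\frac3{100}+\frac3{20}\Big)\varepsilon(\nu)\,v\le\varepsilon(\nu)\,\frac{3v}{10}.
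\]
With \eqref{eq:pinsker}, this proves \eqref{eq:scalar}.
\end{proof}

\subsection{An induction with a remainder}

The last term in \eqref{eq:remove} will be absorbed by a relative entropy. Write $\kappa(a\|w)$ for the relative entropy of $(a,1-a)$ with respect to $(w,1-w)$. The next lemma rests on an elementary case of strong data processing \cite{AG}.

\begin{lemma}\label{lem:slack}
Let $D\ge1$ and $\nu\ge9$ be real, and define $w$ by $w/(1-w)=D/(e^\nu-1)$. For all $a\in[0,1]$, with $b=1-a$,
\begin{align}
\inf_{\nu'\ge\nu-1}\Big[\frac{\nu'a}D+c(\nu')\,b\Big]\le\frac{\nu a}D+c(\nu)\,b-\frac{\kappa(a\|w)}{3D\nu}.
\end{align}
\end{lemma}

\begin{proof}
Put $\alpha=a/D$ and $t=1-1/D$. Suppose first that $b\ge(e^{\nu-1}-1)\alpha$. By \eqref{eq:tangent} the infimum is $g(\alpha,b)$; when $\alpha=0$, let $\nu'\to\infty$. Expanding the logarithms shows that
\[
\nu\alpha+c(\nu)b-g(\alpha,b)=\kappa(a\|w)-\kappa(ta\|tw).
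\]
By joint convexity $\kappa(ta\|tw)\le t\,\kappa(a\|w)$. So the right side is at least $\kappa(a\|w)/D$, which suffices.

Suppose next that $b<(e^{\nu-1}-1)\alpha$, and take $\nu'=\nu-1$. Since
\[
c(\nu-1)-c(\nu)=\ln\frac{1-e^{-\nu}}{1-e^{1-\nu}}\le\frac{1-e^{-1}}{e^{\nu-1}-1},
\]
passing from $\nu$ to $\nu'$ lowers the bracket by at least $\alpha/e\ge a/(3D)$. In this case $a>w$, so $\kappa(a\|w)\le a\ln(1/w)\le a\nu$. The claim follows.
\end{proof}

Call a pair of real numbers $(D,\nu)$ \emph{good} if
\begin{align}
D\ge1,\qquad\nu\ge9,\qquad5D\nu^3\le e^{\nu/2}.
\end{align}
Since $\sqrt e/5<1/3$, a good pair satisfies
\begin{align}
\varepsilon(\nu')\le\frac1{3D\nu}\qquad\text{for all }\nu'\ge\nu-1 .
\label{eq:good}
\end{align}

\begin{proposition}\label{prop:dense}
Let the backgrounds be states with $\Up_i\le I/D_i$, and let each pair $(D_i,\nu_i)$ be good. Then every configuration satisfies
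\begin{align}
\Eq(\psi)\le\sum_Mx_M\,\ell(M),\qquad\text{where }\ \ell(M)=\sum_{i\in M}c(\nu_i)+\sum_{i\notin M}\frac{\nu_i}{D_i}.
\end{align}
\end{proposition}

\begin{proof}
Let $w_i$ be as in Lemma~\ref{lem:slack}. Let $\pi$ be the distribution on subsets that omits each site $i$ independently with probability $w_i$. For weights $x$ with sum $|x|$, put
\[
K(x)=\sum_Mx_M\ln\frac{x_M}{|x|\,\pi_M}\ge0 .
\]
We prove the stronger bound
\begin{align}
\Eq(\psi)\le\sum_Mx_M\,\ell(M)-\theta K(x)\qquad\text{whenever }0\le\theta\le\frac1{3D_i\nu_i}\text{ for all }i,
\label{eq:induction}
\end{align}
by induction on $n$. For $n=0$ both sides vanish.

For the inductive step we may assume $|x|=1$, by homogeneity. Number the sites so that $D_1\nu_1$ is largest. Since $K\ge0$, it is enough to treat $\theta=1/(3D_1\nu_1)$. Write $X_M=\Up_1\ot A_M$ for $1\notin M$, and $X_M=B_M$ for $1\in M$. Let $x^A$ and $x^B$ be the weights of these two groups, indexed by subsets of $\{2,\dots,n\}$, and let $a$ and $b$ be their sums. By \eqref{eq:group} and monotonicity,
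\[
\Eq(\psi)\le\Eq(\{A_M\})+\Eq(I\ot A/D_1,\{B_M\}).
\]
For any $\nu'\ge\nu_1-1$, Lemma~\ref{lem:remove} and \eqref{eq:good} then give
\begin{align}
\Eq(\psi)\le\Eq(\{A_M\})+\Ex\,\Eq(\{B_{M,Z}\})+\frac{\nu'a}{D_1}+c(\nu')\,b+\theta J,
\label{eq:step}
\end{align}
where $J=\sum_{M\ni1}x_M\,\Ex\,\xi_M\ln\xi_M$.

The families $\{A_M\}$ and $\{B_{M,Z}\}$ come from configurations on the sites $2,\dots,n$. Let $\ell'$ and $K'$ be the functions $\ell$ and $K$ for those sites. The second configuration has weights $x_M\xi_M$, whose sum is $b$ for every outcome. Therefore the mean of its $K'$ equals $K'(x^B)+J$. The induction hypothesis yields
\[
\Eq(\{A_M\})+\Ex\,\Eq(\{B_{M,Z}\})\le\sum_Mx_M\,\ell'(M\setminus\{1\})-\theta\big[K'(x^A)+K'(x^B)+J\big].
\]
When this is inserted in \eqref{eq:step}, the terms $\theta J$ cancel. Taking the infimum over $\nu'$ with Lemma~\ref{lem:slack}, we get
\[
\Eq(\psi)\le\sum_Mx_M\,\ell(M)-\theta\big[\kappa(a\|w_1)+K'(x^A)+K'(x^B)\big].
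\]
By the chain rule the bracket is $K(x)$. This proves \eqref{eq:induction}.
\end{proof}

\subsection{The main inequality}

Used directly, Proposition~\ref{prop:dense} would have $D_i=1/\lambda_1(\Up_i)$, which is too large for the capacity problem. Compression replaces this number by the width.

\begin{theorem}\label{thm:main}
For each site $i$, let $\lambda_1(\Up_i)\le\Lambda_i\le1$ and $D_i=\min\{D_{\Lambda_i}(\Up_i),1/\Lambda_i\}$, and let $(D_i,\nu_i)$ be good. Then every configuration, on any number of sites, satisfies
\begin{align}
\Eq(\psi)\le\sum_Mx_M\Big[\sum_{i\in M}c(\nu_i)+\sum_{i\notin M}\Lambda_i\nu_i\Big].
\label{eq:main}
\end{align}
\end{theorem}

\begin{proof}
Let $T$ be the set of sites with $D_i<1/\Lambda_i$. Apply Proposition~\ref{prop:compress} to these sites in turn. The right side of \eqref{eq:main} is linear in the weights, and the weights are preserved on average. So it suffices to prove \eqref{eq:main} when each $i\in T$ is a $(\Lambda_i,D_i)$-site.

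All the $X_M$ are then block diagonal with respect to the set $F\subseteq T$ of sites that show the flag. In block $F$ only the sets $M$ disjoint from $F$ appear. They form a configuration on the sites outside $F$, with weights
\[
x_M^F=x_M\prod_{i\in F}(1-\Lambda_iD_i)\prod_{i\in T\setminus(M\cup F)}\Lambda_iD_i .
\]
Its backgrounds are $I/D_i$ for $i\in T$, and $\Up_i\le\Lambda_iI=I/D_i$ for $i\notin T$. Proposition~\ref{prop:dense} applies to every block, so
\[
\Eq(\psi)\le\sum_M\ \sum_{F\subseteq T\setminus M}x_M^F\Big[\sum_{i\in M}c(\nu_i)+\sum_{i\notin M\cup F}\frac{\nu_i}{D_i}\Big].
\]
For fixed $M$, the $x_M^F$ sum to $x_M$. For fixed $M$ and $i\notin M$, those with $i\notin F$ sum to $\Lambda_iD_ix_M$; this includes $i\notin T$, where $\Lambda_iD_i=1$. This gives \eqref{eq:main}.
\end{proof}

\section{Quantum capacity of $\OC$}\label{sec:cap}

We choose $\nu_i$ so that the bracket in \eqref{eq:main} does not depend on $M$.

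\begin{proposition}\label{prop:upper}
Let $\OC_1,\dots,\OC_n$ be platypus channels with backgrounds $\Up_i$. Suppose that $\lambda_1(\Up_i)\le\Lambda_i\le1/8$ and $25\,D_{\Lambda_i}(\Up_i)^2\,\Lambda_i\ln^7(1/\Lambda_i)\le1$ for every $i$. Then
\begin{align}
\QC(\OC_1\ot\cdots\ot\OC_n)\le\frac1{\ln2}\sum_iq(\Lambda_i).
\end{align}
\end{proposition}

\begin{proof}
Drop the index $i$, put $L=\ln(1/\Lambda)>2$, and let $\nu$ solve $\Lambda\nu=c(\nu)$. The hypothesis gives $L^7e^{-L}\le1/25$. This fails on $[2,26]$, so $L>26$.

The function $\nu\mapsto\Lambda\nu-c(\nu)$ is increasing, and $c(L)\le2\Lambda\le\Lambda L$. Hence $\nu\le L$. Then $e^{-\nu}\le c(\nu)=\Lambda\nu\le\Lambda L$, and so
\begin{align}
9<L-\ln L\le\nu\le L .
\label{eq:nu}
\end{align}
For $D=\min\{D_\Lambda(\Up),1/\Lambda\}$ we get $5D\nu^3e^{-\nu/2}\le5D\sqrt{\Lambda L^7}\le1$. Thus $(D,\nu)$ is good.

By \eqref{eq:q}, the bracket in \eqref{eq:main} now equals $\sum_iq(\Lambda_i)$ for every $M$. Proposition~\ref{prop:ci} gives the stated bound for $\QC^{(1)}$. The same argument applies to every tensor power of $\OC_1\ot\cdots\ot\OC_n$, which gives the bound for $\QC$.
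\end{proof}

\subsection{Exact capacity}

\begin{theorem}\label{thm:exact}
If the background of a platypus channel $\OC$ satisfies \eqref{eq:cond}, then
\begin{align}
\QC(\OC)=\QC^{(1)}(\OC)=\frac{q(\lambda_1)}{\ln2}.
\end{align}
If $\OC_1,\dots,\OC_n$ all satisfy \eqref{eq:cond}, then $\QC(\OC_1\ot\cdots\ot\OC_n)=\sum_i\QC^{(1)}(\OC_i)$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper} with $\Lambda_i=\lambda_1(\Up_i)$. By Proposition~\ref{prop:ci}, product inputs attain it.
\end{proof}

The value in Theorem~\ref{thm:exact} is attained on the degradable qubit subchannel identified in \cite{Platypus}. Under \eqref{eq:cond}, the remaining $d-2$ input dimensions add nothing to the quantum capacity.

Condition \eqref{eq:cond} asks for very little separation in the spectrum. Suppose that $\lambda_1=O(1/d)$, and fix $\delta>0$. By \eqref{eq:widthbound}, for large $d$ it is enough that $\lambda_{k+1}\le(1-d^{-1/2+\delta})\lambda_1$ for some $k\le d^{1/2-\delta}$. It also holds for typical channels.

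\begin{corollary}\label{cor:generic}
Let $m=d-1\ge200$, and choose $\mu$ uniformly from the unit sphere of $\mathbb C^m$. Then $\QC(\OC)=\QC^{(1)}(\OC)$ with probability at least
\begin{align}
1-\frac5m-\frac{40\ln^5m}{\sqrt m}.
\end{align}
\end{corollary}

\begin{proof}
The numbers $|\mu_j|^2$ are distributed as $E_j/\sum_lE_l$, with $m$ independent standard exponential variables $E_j$. Let $E_*$ be the largest of these, and let $G$ be its distance from the second largest. By memorylessness $G$ is itself standard exponential. Consider the three events
\[
E_*\le2\ln m,\qquad\sum_lE_l\ge\frac m2,\qquad G\ge\frac{40\ln^5m}{\sqrt m}.
\]
They fail with probabilities at most $1/m$ (union bound), $4/m$ (Chebyshev) and $40\ln^5m/\sqrt m$. When all three hold, $1/m\le\lambda_1\le4\ln m/m\le1/8$. Also $D(\Up)\le1+E_*/G\le4\ln m/G$, by \eqref{eq:widthbound} with $k=1$. Hence
\[
25\,D(\Up)^2\lambda_1\ln^7(1/\lambda_1)\le\frac{1600\ln^{10}m}{mG^2}\le1,
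\]
and Theorem~\ref{thm:exact} applies.
\end{proof}

\subsection{Arbitrary width, and the channel $\MC_d$}

\begin{theorem}\label{thm:approx}
Every platypus channel with $\lambda_1\le e^{-30}$ satisfies
\begin{align}
\QC^{(1)}(\OC)\le\QC(\OC)\le\Big(1+15\sqrt{\lambda_1\ln^7(1/\lambda_1)}\Big)\,\QC^{(1)}(\OC).
\end{align}
In particular, as $d\to\infty$,
\begin{align}
\QC(\MC_d)=\QC^{(1)}(\MC_d)+O\big(d^{-3/2}\ln^{9/2}d\big)=(1+o(1))\,\frac{\log d}d .
\label{eq:Md}
\end{align}
\end{theorem}

\begin{proof}
Let $\delta=15\sqrt{\lambda_1\ln^7(1/\lambda_1)}$, which is less than one for $\lambda_1\le e^{-30}$. Put $\Lambda=(1+\delta)\lambda_1\le2\lambda_1$. Taking $k=0$ and $r=\lceil1/\delta\rceil$ in \eqref{eq:width} gives $D_\Lambda(\Up)\le2/\delta$. Hence
\[
25\,D_\Lambda(\Up)^2\Lambda\ln^7(1/\Lambda)\le\frac{200}{225}<1,
\]
and Proposition~\ref{prop:upper} gives $\QC(\OC)\le q(\Lambda)/\ln2$. The function $g$ is homogeneous and nondecreasing in each argument, so $q(\Lambda)\le(1+\delta)q(\lambda_1)$. This proves the first claim. For \eqref{eq:Md}, take $\lambda_1=1/(d-1)$ and estimate $q(\lambda_1)=\lambda_1\nu$ as in \eqref{eq:nu}.
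\end{proof}

For comparison, the transposition bound proved in \cite{Platypus} is $\QC(\MC_d)\le\log(1+1/\sqrt{d-1})$.

\section{Spin alignment}\label{sec:align}

\subsection{Independent selection}

\begin{theorem}\label{thm:align}
Let the sites be selected independently, site $i$ with probability $u_i\in(0,1)$. Put $\Lambda_i=\lambda_1(\Up_i)$ and
\begin{align}
D_i=\min\Big\{D(\Up_i),\frac1{\Lambda_i}\Big\},\qquad\nu_i=\ln\Big(1+\frac{u_i}{\Lambda_i(1-u_i)}\Big).
\end{align}
Suppose that $\nu_i\ge9$ and $5D_i\nu_i^3\le e^{\nu_i/2}$ for every $i$. Then, among all states $\omega_M$, the entropy of $\sum_Mx_M\,\omega_M\ot\bigotimes_{i\notin M}\Up_i$ is minimized by $\omega_M=\bigotimes_{i\in M}[e_i]$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main} and the equality case of \eqref{eq:tangent},
\[
\Eq(\psi)\le\sum_i\big[c(\nu_i)u_i+\nu_i\Lambda_i(1-u_i)\big]=\sum_ig\big(\Lambda_i(1-u_i),u_i\big).
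\]
The aligned configuration is a product over the sites, and its equivocation is the right side.
\end{proof}

For any backgrounds, including maximally mixed ones, the hypothesis holds when each $u_i$ is close enough to one. The threshold does not depend on $n$. For backgrounds of bounded width, the threshold on $u_i$ tends to zero with $\Lambda_i$.

\subsection{Arbitrary selection}

Proposition~\ref{prop:compress} places no condition on the weights, so it also reduces cases of the full conjecture to lower dimension.

\begin{corollary}\label{cor:reduce}
Suppose that the spin alignment conjecture holds for the maximally mixed background on $\mathbb C^D$, for all $n$ and all weights. Then it holds for every background with $D(\Up)\le D\le1/\lambda_1$. In particular, the case of maximally mixed qubits implies the conjecture, in every dimension, for all $\Up$ with $2\lambda_2\le\lambda_1\le1/2$.
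\end{corollary}

\begin{proof}
In an aligned configuration all the $X_M$ commute. The set $Y$ of sites found in the chosen top eigenvector is a sufficient statistic for $M$. It contains $M$, and it contains each other site independently with probability $\lambda_1$. So the aligned equivocation is the classical conditional entropy $h(x)$ of $M$ given $Y$, extended homogeneously to unnormalized weights. This function is concave in $x$, and it depends on the background only through $\lambda_1$.

Compress every site to a $(\lambda_1,D)$-site. Apply the assumed conjecture in each flag block, as in the proof of Theorem~\ref{thm:main}. This gives $\Eq(\psi')\le h(x')$ for every outcome. Hence $\Eq(\psi)\le\Ex\,h(x')\le h(x)$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We have established the capacity formula conjectured in \cite{Platypus} for the platypus channels that satisfy \eqref{eq:cond}, and these make up almost all of the family in high dimension. They lie far from the low-noise regime of \cite{LowNoise}: the environment has quantum capacity $\log(d-1)$, while that of the receiver is close to zero.

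The additivity cannot extend to arbitrary partners. Every platypus channel carries one private bit per use, so its coherent information together with a suitable $50\%$ erasure channel is at least $1/2$ \cite{SY}. Our proof uses two special properties of the other factors. Their receivers may be taken to learn only a classical subset, and the filtered branches stay pure, so the error from removing a site is controlled by the classical information $J$. Their equivocation also falls at a definite rate when the distribution of that subset moves away from a product, and this fall covers the error.

Three questions are left open. The first is exact additivity for $\MC_d$. A flat spectrum leaves no room for the factor $1+1/r$ in Proposition~\ref{prop:compress}, and this factor is the only source of the error in Theorem~\ref{thm:approx}. The second is the range of moderate dimensions, where the coefficient $\varepsilon(\nu)$ in Lemma~\ref{lem:remove} is too large for the induction. The third is the spin alignment conjecture for correlated selection. Theorem~\ref{thm:main} holds for all weights, which is what the capacity requires, but for correlated weights it need not be tight.

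\end{document}
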